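# How Much Can Adaptive Weights Help Nearest Neighbors?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sadhukhan, Paul and Dwivedi introduced AWNN, a weighted nearest neighbor method for matrix estimation. They showed that its error bound never exceeds that of the best unweighted method. We determine how large its advantage can be. For the bounds, it is at most a factor $4/3$. For the actual errors, it can be polynomial. We construct $n\times n$ matrices on which AWNN has mean squared error $O(n^{-1/2}\log n)$, while unweighted nearest neighbors has error at least $n^{-1/4-\varepsilon}$, even with a radius chosen in hindsight for each row. Conversely, up to the error in the estimated distances, no bounded matrix with $n$ rows allows a gain above $n^{1/4+o(1)}$, and at most $n^{2+o(1)}/G^4$ rows can gain a factor $G$. All these exponents are sharp. The construction uses Reed–Solomon codes, and the converse uses the entropy of a random walk on the rows.

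## 1 Introduction

A closer neighbor deserves a larger say. This principle underlies most local averaging methods, yet in classical smooth models it improves only constants. It is natural to ask whether weights can do more when the data are unrestricted.

Matrix estimation is a good place to ask. Row nearest neighbors estimates each row of a noisy matrix by averaging similar rows, and it makes sense for every matrix. Sadhukhan, Paul and Dwivedi [SPD25] choose the averaging weights by minimizing a bias–variance bound that needs no rank or smoothness condition. They call the method adaptively weighted nearest neighbors (AWNN). Their Lemma 1 shows that the minimized bound is at most the corresponding bound for an unweighted average, whatever its radius.

That lemma compares two upper bounds in one direction. It leaves open the size of the improvement, both for the bounds and for the errors themselves. We answer both questions in the setting of the lemma: a fully observed matrix with known noise variance.

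**Our Contributions**

- **(C1)** Weights improve the bound by at most a factor $4/3$, and this constant is sharp (Proposition 1).
- **(C2)** Weights can improve the actual mean squared error (MSE) by a factor $n^{1/4-\varepsilon}$. This happens on square matrices, with distances estimated from the same noisy data (Theorem 1).
- **(C3)** No matrix allows a larger exponent. We find the sharp trade-off between the errors of the two methods, and the sharp number of rows that can enjoy a given gain (Theorem 2). The same results determine how loose the error bound of [SPD25] can be.

We also show that AWNN can be polynomially worse than the best unweighted method (Proposition 2). Thus Lemma 1 of [SPD25] does not extend from bounds to errors.

**Related Work**

Unweighted row nearest neighbors is analyzed in [LSSY20, DTT+22]. Anava and Levy [AL16] choose regression weights by minimizing a bias–variance bound, and [BFM24] aggregates many mean vectors in a related way. In smooth classification problems, Samworth [Sam12] shows that optimal nonnegative weights improve on the best unweighted rule by a constant factor. To our knowledge, neither a polynomial separation nor a matching limit was known for row nearest neighbors.

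Our proofs borrow several ideas. The bipartite graph of polynomials in Theorem 1 was used by Karthik and Manurangsi [KM19] for the closest pair problem. Lemma 2 combines Maurey's sampling argument [Pis81] with the entropy increments of a random walk, a standard tool in the study of harmonic functions [KV83, BDKY15]. The AWNN threshold resembles the facility location radius of Mettu and Plaxton [MP03], and we use the same kind of Lipschitz property.

**Organization**

Section 2 defines the estimators and compares their bounds. Section 3 states the results on actual errors. The appendix contains the proofs.

## 2 Problem set-up and Motivation

We observe $X=\Theta+E\in\mathbb R^{n\times m}$, with rows $X_i=\theta_i+E_i$.

**Assumption 1 (Bounded signal and sub-Gaussian noise).** The entries of $\Theta$ lie in $[-M,M]$. The entries of $E$ are i.i.d. from a fixed sub-Gaussian law with mean zero and known variance $\sigma^2>0$. Also $\log n\le m\le n^A$ for a fixed $A\ge3$.

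This assumption is in force throughout. We fix $\delta\in(0,1)$. Constants $c,C>0$ may depend on $M,A,\delta$, the noise law and any fixed exponents, but not on $n,m$ or $\Theta$.

For rows we use the normalized inner product $\langle x,y\rangle=\frac1m\sum_jx_jy_j$ and its norm $\|\cdot\|$. For weight vectors we write $|w|^2=\sum_kw_k^2$. The true and estimated squared distances are
$$\rho_{ik}=\|\theta_i-\theta_k\|^2,\qquad \hat\rho_{ik}=\|X_i-X_k\|^2-2\sigma^2\quad(k\ne i),\qquad \hat\rho_{ii}=0 .$$

Let $a=2\sigma^2\log(2m/\delta)$, so that $\sigma^2\le a\le C\log n$. For row $i$, AWNN uses the probability vector $w_i$ that minimizes $a|w|^2+\sum_kw_k\hat\rho_{ik}$. The optimality conditions give
$$w_{ik}=\frac{(t_i-\hat\rho_{ik})_+}{2a},\tag{1}$$
where $t_i$ is the unique number for which the weights sum to one. The unweighted method with radius $\eta>0$ uses uniform weights on $\mathcal N_i(\eta)=\{k:\hat\rho_{ik}\le\eta^2\}$.

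The row-wise MSE of a probability vector $w$ is $\ell_i(w)=\|\sum_kw_kX_k-\theta_i\|^2$. We compare
$$L_i=\ell_i(w_i)\qquad\text{and}\qquad U_i=\min_{\eta>0}\ell_i\big(\text{uniform on }\mathcal N_i(\eta)\big),$$
and their averages $L=\frac1n\sum_iL_i$ and $U=\frac1n\sum_iU_i$. The radius in $U_i$ may depend on the row, the data and $\Theta$.

### 2.1 Background and early insights

We first record a concentration statement that covers data-dependent weights.

**Lemma 1.** *Let $\zeta=C_0\sqrt{\log n/m}$ with $C_0$ large enough. On an event $\mathcal E$ of probability at least $1-1/n$, for all $i,k$ and all probability vectors $w$,*
$$|\hat\rho_{ik}-\rho_{ik}|\le\zeta,\qquad \Big|\ell_i(w)-\Big\|\sum_kw_k\theta_k-\theta_i\Big\|^2-\sigma^2|w|^2\Big|\le\zeta.\tag{2}$$

With this $\zeta$, the two bounds compared in [SPD25] are
$$\mathrm{Bd}_i^{\rm AW}=2\Big(a|w_i|^2+\sum_kw_{ik}\hat\rho_{ik}+\zeta\Big),\qquad \mathrm{Bd}_i^{\rm UW}=2\min_{\eta>0}\Big(\frac{a+\sum_{k\in\mathcal N_i(\eta)}\hat\rho_{ik}}{|\mathcal N_i(\eta)|}+\zeta\Big).$$
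Their Lemma 1 states that $\mathrm{Bd}_i^{\rm AW}\le\mathrm{Bd}_i^{\rm UW}$. There is little room to improve it.

**Proposition 1.** *On $\mathcal E$, every row satisfies $\mathrm{Bd}_i^{\rm UW}\le\frac43\mathrm{Bd}_i^{\rm AW}+2\zeta$. The constant $4/3$ cannot be lowered.*

A large gain therefore requires AWNN to perform far better than its own bound. Equation (1) shows when this is possible. Ignoring $\zeta$ and logarithms, the bound has the order of the self-weight $w_{ii}$, whereas the variance can be as small as $w_{ii}^2$. For the variance to be that small, nearly all neighbors must lie in a thin shell at the edge of the neighborhood. For the bias to be small too, row $i$ must lie near their weighted center.

This suggests that a single row can gain a factor $\sqrt n$. The main question is how many rows can be in this position at once.

## 3 Construction and Theoretical guarantees

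### 3.1 A polynomial gain

**Theorem 1.** *Fix $\nu\in(0,1)$, $\mu\in(0,\nu/2]$ and $\varepsilon>0$. Let $n$ be large and $m\ge n^{\max(1,2\nu)}$. There are a matrix $\Theta$ of rank at most $n^\varepsilon$ and a set $\mathcal B$ of rows, with $|\mathcal B|\asymp\min(n,n^{2-2\nu})$, such that with probability at least $1-2/n$,*
$$\begin{aligned}&L_i+\zeta\le Cn^{-\nu}\log n&&\text{for all }i\notin\mathcal B,\\ &L_i+\zeta\le Cn^{-2\mu}\log n\quad\text{and}\quad U_i\ge n^{-\mu-\varepsilon}&&\text{for all }i\in\mathcal B.\end{aligned}$$

The proof is in Section S.3. Each row of $\mathcal B$ lies at the center of four clusters of unequal sizes. Tiny differences in distance make AWNN give each cluster total weight close to $1/4$, so their biases cancel. As the radius grows, the unweighted average moves around the center without reaching it. A Reed–Solomon code lets $K$ clusters serve on the order of $K^2$ such rows.

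Taking $\nu=1/2$ and $\mu=1/4$ gives the following.

**Corollary 1.** *For every $\varepsilon>0$ and all large $n$, there is an $n\times n$ matrix on which, with probability at least $1-2/n$,*
$$\max_iL_i\le Cn^{-1/2}\log n\qquad\text{and}\qquad U\ge n^{-1/4-\varepsilon}.$$

### 3.2 The limit on the gain

The next theorem bounds the error of AWNN from below on every matrix.

**Theorem 2.** *Fix $\varepsilon>0$. For all large $n$ and every $\Theta$, the following hold on $\mathcal E$.*

*(a) For every $G\ge1$, at most $n^{2+\varepsilon}/G^4$ rows satisfy $U_i\ge G(L_i+\zeta)$.*

*(b) The average errors satisfy*
$$U\le n^\varepsilon\min\big\{\sqrt n\,(L+\zeta)^{3/2},\ (L+\zeta)^{1/2}\big\}\le n^{1/4+\varepsilon}(L+\zeta).$$

*Both statements remain true with $\mathrm{Bd}_i^{\rm AW}$ in place of $U_i$.*

**Remark 1.** By (2), $L_i\ge\sigma^2/n-\zeta$. Hence $\zeta$ can be deleted from Theorem 2 when $m\ge Cn^2\log n$. The unweighted method also needs no oracle here: the proof uses, in each row, the radius that minimizes its observable bound.

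Theorem 1 shows that every exponent in Theorem 2 is attained.

**Corollary 2.** *Fix $\varepsilon>0$, and let $n$ be large and $m\ge n^2$. Each of the following holds for some matrix with probability at least $1-2/n$.*

*(a) Given $g\in[1/4,1/2)$ and $G=n^g$, at least $cn^2/G^4$ rows satisfy $U_i\ge n^{-\varepsilon}G(L_i+\zeta)$.*

*(b) Given $\nu\in(0,1)$, we have $L+\zeta\le Cn^{-\nu}\log n$ and $U\ge n^{-\varepsilon}\min\{n^{1/2-3\nu/2},n^{-\nu/2}\}$.*

Indeed, apply Theorem 1 with $\varepsilon/2$. Take $(\nu,\mu)=(2g,g)$ for (a), and $\mu=\min(\nu,1-\nu)/2$ for (b).

The proof of Theorem 2, in Section S.5, rests on a dimension-free geometric lemma. Suppose that each point of a set $Z$ is nearly an average of some reference points, and that the points of $Z$ are as far from each other as from their own reference points. The lemma says that $|Z|$ is then at most about the square of the number of reference points.

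**Lemma 2 (Separated barycenters).** *For every $\gamma\in(0,1/2)$ there are $\kappa\in(0,1/4)$ and $C_\gamma$ with the following property. Let $Z$ be a finite set and $(y_k)$ a finite family of points in a Euclidean space. Let $s>0$, and let $\pi_k>0$ satisfy $\sum_k\pi_k\le1$. Suppose that distinct points of $Z$ have squared distance at least $(1-\kappa)s$. Suppose also that each $x\in Z$ has a probability vector $p_x$ with*
$$\sum_kp_x(k)\|y_k-x\|^2\le(1+\kappa)s,\qquad\Big\|\sum_kp_x(k)y_k-x\Big\|^2\le\kappa s,\qquad\sum_k\frac{p_x(k)^2}{\pi_k}\le B.$$
*Then $|Z|^{1-2\gamma}\le C_\gamma B^2$.*

The proof, in Section S.4, tries to identify $x$ from two draws from $p_x$. If $Z$ is too large, this fails, and resampling $x$ from its posterior defines a random walk on $Z$ that is nearly a martingale. Such a walk accumulates more entropy than $Z$ can hold.

### 3.3 A polynomial loss

The self-weight in (1) can also hurt.

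**Proposition 2.** *For every $\varepsilon\in(0,1/2)$ and all large $n$, there is an $n\times n$ matrix on which, with probability at least $1-1/n$,*
$$\max_iU_i\le C\sqrt{\log n/n}\qquad\text{and}\qquad L\ge n^{-\varepsilon}.$$

The proof is in Section S.6. We do not claim that this loss is the largest possible.

# Appendix

## S.1 Proof of Lemma 1

Since $m\ge\log n$, Bernstein's inequality and a union bound give, with probability at least $1-1/n$,
$$|\langle E_k,E_l\rangle-\sigma^2\mathbf 1\{k=l\}|\le\zeta/12,\qquad|\langle E_k,\theta_l\rangle|\le\zeta/12\qquad\text{for all }k,l.$$
Expand the squares in (2). Each difference is a linear combination of these quantities. The absolute values of the coefficients sum to at most $12$ in the first case and at most $5$ in the second. ∎

## S.2 Proof of Proposition 1

Put $d_k=(\hat\rho_{ik})_+$. Then $\hat\rho_{ik}\le d_k\le\hat\rho_{ik}+\zeta$ and $\mathcal N_i(\eta)=\{k:d_k\le\eta^2\}$. Let
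$$u=\min_{\eta>0}\frac{a+\sum_{k\in\mathcal N_i(\eta)}d_k}{|\mathcal N_i(\eta)|}.$$
The choice $\eta^2=u$ shows that $\sum_k(u-d_k)_+\le a$. So every probability vector $w$ satisfies
$$a|w|^2+\sum_kw_kd_k\ge u+\sum_k\big(aw_k^2-w_k(u-d_k)_+\big)\ge u-\frac1{4a}\sum_k(u-d_k)_+^2\ge\frac34u.$$
Therefore $\mathrm{Bd}_i^{\rm AW}\ge\frac32u$, while $\mathrm{Bd}_i^{\rm UW}\le2u+2\zeta$. This proves the inequality.

For sharpness, take $m=n^2$ and $K=\lceil\sqrt n\rceil$. Let $K$ rows, including row $i$, be zero, and let all other entries equal $\sqrt{a/K}$. Then $\zeta=o(a/K)$ and $\mathrm{Bd}_i^{\rm UW}=(2+o(1))a/K$. Spreading weight $1/2$ uniformly over each of the two groups gives $\mathrm{Bd}_i^{\rm AW}\le(\frac32+o(1))a/K$. ∎

## S.3 Proof of Theorem 1

**Parameters.** Fix an integer $d\ge2$ with $1/d<\min(\mu,\varepsilon/3)$. Let $N=\lceil n^\nu\rceil$ and $\omega=n^{-\mu}$, so that $1/N\le\omega^2$. By Bertrand's postulate, choose a prime $q$ between $\frac12(n/(40N))^{1/d}$ and $(n/(40N))^{1/d}$. Set
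$$\alpha=\frac dq,\qquad r^2=a\omega,\qquad\beta^2=\frac{r^2}q,\qquad\beta_l^2=\beta^2-\frac a{2lN}\quad(l=1,2,3,4).$$
We have $\alpha\to0$, $a\asymp\log n$ and $N\zeta\le C\sqrt{\log n}$. Writing $\ll$ when the ratio tends to zero, it follows that
$$\zeta\ll a/N\ll\beta^2\ll r^2\ll1/q.\tag{E.1}$$

**The matrix.** Take $q^2+1$ disjoint groups of $\lfloor m/(q^2+1)\rfloor$ columns. Their normalized indicators are orthonormal vectors with entries at most $2q$. Call them $g$ and $\chi_{x,y}$, for $(x,y)\in\mathbb F_q^2$.

Let $\mathcal P$ be the polynomials over $\mathbb F_q$ of degree less than $d$, and let $\mathcal P'$ be the monic polynomials of degree $d$. For $p\in\mathcal P\cup\mathcal P'$ define the unit vector
$$e_p=q^{-1/2}\sum_{x\in\mathbb F_q}\chi_{x,p(x)}.$$
The inner product of two such vectors is the fraction of points at which the polynomials agree. For distinct polynomials it lies in $[0,\alpha]$, and within either family it is at most $\alpha-1/q$.

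Call $(p,p')\in\mathcal P\times\mathcal P'$ an *edge* if $\langle e_p,e_{p'}\rangle=\alpha$, that is, if $p'-p$ has $d$ distinct roots. There are $q^d\binom qd\asymp n^{2-2\nu}$ edges.

The matrix has three kinds of rows. First come the *hubs*, which occupy $10Nq^d\le n/4$ rows.

| Type $l$ | One hub for each | Value | Copies |
|---|---|---|---|
| 1 | $p\in\mathcal P$ | $2re_p+\beta_1g$ | $N$ |
| 2 | $p\in\mathcal P$ | $2re_p-\beta_2g$ | $2N$ |
| 3 | $p'\in\mathcal P'$ | $2re_{p'}-\beta_3g$ | $3N$ |
| 4 | $p'\in\mathcal P'$ | $2re_{p'}+\beta_4g$ | $4N$ |

Next, choose $\min\{\lfloor n/4\rfloor,q^d\binom qd\}$ edges. For each, include a single *bridge* row $r(e_p+e_{p'})$. The bridges form $\mathcal B$. The remaining rows, at least $n/2$ of them, are zero.

The rank is at most $q^2+1\le n^\varepsilon$. The entries are $O(r\sqrt q)=o(1)$, so Assumption 1 holds.

**Distances from a bridge.** Fix a bridge $\theta_i=r(e+f)$, where $e=e_p$ and $f=e_{p'}$. Let $y_1,\dots,y_4$ be the values of the four hubs attached to $p$ and $p'$. Then
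$$y_l-\theta_i=\pm r(e-f)\pm\beta_lg,\tag{E.2}$$
with sign pairs $(+,+),(+,-),(-,-),(-,+)$ for $l=1,2,3,4$. Call a row an *outsider* if it is neither row $i$ nor in one of these hubs.

With $t_0=2r^2(1-\alpha)+\beta^2$, we claim that
$$\|y_l-\theta_i\|^2=t_0-\frac a{2lN},\qquad\rho_{ik}\ge t_0+\beta^2\quad\text{for every outsider }k.\tag{E.3}$$
The equality follows from (E.2). A bridge sharing one polynomial with row $i$ has squared distance at least $2r^2(1-\alpha+1/q)=t_0+\beta^2$. The other bridges, the other hubs and the zero rows have squared distances at least $(4-8\alpha)r^2$, $(6-8\alpha)r^2$ and $2r^2$, respectively. Since $t_0+\beta^2\le2r^2$, the claim follows.

From now on we work on $\mathcal E$.

**AWNN outside $\mathcal B$.** Such a row belongs to a group of at least $N$ identical rows. All other rows are at squared distance at least $\beta^2/2$. Since the weights sum to one, (1) gives $t_i\le2a/N+\zeta$. By (E.1), all weight stays within the group, and each weight is at most $2/N$. Thus (2) gives $L_i\le2\sigma^2/N+\zeta$, which proves the first assertion.

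**AWNN on a bridge.** Put $\Delta_k=\hat\rho_{ik}-\rho_{ik}$. Let $\bar\Delta_l$ be its mean over the attached hub of type $l$, and let $\bar\Delta$ be its mean over all $10N$ attached rows. Define
$$t=\frac{t_0+\bar\Delta}{1+1/(10N)},\qquad w_0=\frac t{2a}.$$
Then $0<t\le t_0+\zeta$, so $0<w_0\le\omega$. For $k$ in the attached hub of type $l$, (E.3) gives
$$\frac{t-\hat\rho_{ik}}{2a}=\frac1{4lN}-\frac{w_0}{10N}+\frac{\bar\Delta-\Delta_k}{2a}.\tag{E.4}$$
By (E.1), these numbers lie in $(0,1/N]$. They sum to $1-w_0$. Every outsider has $\hat\rho_{ik}\ge t_0+\beta^2-\zeta>t$. Hence $t=t_i$, the self-weight is $w_0$, and (E.4) lists the other nonzero weights.

Next we show that the noise barely changes the total weight of a hub. Let $\bar E_l$ be the mean noise vector in hub $l$. Then
$$\bar\Delta_l=(\|E_i\|^2-\sigma^2)+\frac1{lN}\sum_{k\in\text{hub }l}(\|E_k\|^2-\sigma^2)-2\langle E_i,\bar E_l\rangle+2\langle\theta_i-y_l,E_i-\bar E_l\rangle.$$
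The first term does not depend on $l$. By Bernstein's inequality, the second and third are $O(\zeta/\sqrt N)$. The last is sub-Gaussian with variance proxy $O(r^2/m)$, so it is $O(\zeta r)$. These bounds hold for all bridges and all $l$ with probability at least $1-1/n$.

Since $1/N\le r^2$, on this further event $|\bar\Delta_l-\bar\Delta|\le C\zeta r$. The total weight $W_l$ of hub $l$ therefore satisfies
$$|W_l-\tfrac14|\le\omega+CN\zeta r/a\le C\sqrt\omega.$$
By (E.2), $\sum_l(y_l-\theta_i)=(\beta_1-\beta_2-\beta_3+\beta_4)g$. Also $|\beta_l-\beta|\le\sqrt{a/N}$ and $\|y_l-\theta_i\|^2\le2r^2$. So the squared bias is at most $C(a/N+\omega r^2)$, and (2) yields
$$L_i+\zeta\le C(a/N+\omega r^2)+\sigma^2(\omega^2+1/N)+2\zeta\le C\omega^2\log n.$$

**Unweighted averages on a bridge.** By (E.1) and (E.3), sorting by $\hat\rho_{ik}$ puts row $i$ first, then hubs $1,2,3,4$ in that order, and then the outsiders. Let $\mathcal N$ be any nonempty initial segment of this order, and let
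$$b=\frac1{|\mathcal N|}\sum_{k\in\mathcal N}(\theta_k-\theta_i)$$
be its bias. There are three cases.

*Case 1: $\mathcal N=\{i\}$.* The error is at least $\sigma^2-\zeta$.

*Case 2: $\mathcal N\neq\{i\}$ contains no outsider.* As rows are added, the sum of their sign pairs in (E.2), divided by $N$, follows the polygonal path
$$(0,0)\to(1,1)\to(3,-1)\to(0,-4)\to(-4,0).$$
On the first segment, both coordinates of the sum divided by $|\mathcal N|$ are at least $1/2$. On the later segments, some coordinate of the path has absolute value at least $1$, and $|\mathcal N|\le11N$. So some coordinate of the mean sign pair always has absolute value at least $1/11$. Since $e-f\perp g$, $\|e-f\|\ge1$ and $\beta_l=(1+o(1))\beta$, we get $\|b\|\ge\beta/12$.

*Case 3: outsiders form a fraction $\phi>0$ of $\mathcal N$.* The displacements in (E.2) are orthogonal to $e+f$. Every outsider satisfies
$$\langle\theta_k-\theta_i,e+f\rangle\le r(1+3\alpha)-2r\le-r/2.$$
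Hence $\|b\|\ge\phi r/4$. On the other hand, row $i$ and its four hubs have mean displacement of norm at least $4Nr/(10N+1)\ge r/3$. Every row is within $5r$ of $\theta_i$, so $\|b\|\ge(1-\phi)r/3-5\phi r$. Using the first bound for $\phi\ge1/32$ and the second otherwise gives $\|b\|\ge r/128$.

By (2) and (E.1), the three cases give $U_i\ge c\beta^2=ca\omega/q\ge n^{-\mu-\varepsilon}$. ∎

## S.4 Proof of Lemma 2

Rescale so that $s=1$. Choose an integer $T$ with $\log T>130/\gamma^2$, and put $\kappa=\gamma/(144T^2)$.

Cauchy–Schwarz gives $B\ge1$. If $|Z|^\gamma<1/\kappa$, the conclusion holds with $C_\gamma=\kappa^{-1/\gamma}$. It therefore suffices to derive a contradiction from
$$|Z|^\gamma\ge1/\kappa\qquad\text{and}\qquad B^2\le|Z|^{1-2\gamma}.$$
We write $H$ for entropy and $I$ for mutual information.

**Step 1: Two draws do not identify the point.** Let $\xi$ be uniform on $Z$. Given $\xi$, draw $\mathbf k=(k_1,k_2)$ from $p_\xi^{\otimes2}$. Let $\varphi(\cdot\mid\mathbf k)$ be the conditional law of $\xi$ given $\mathbf k$. Draw $\xi'$ from this law, independently of $\xi$ given $\mathbf k$. Then $\xi'$ is also uniform on $Z$. By Cauchy–Schwarz,
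$$\begin{aligned}\mathbb P(\xi'=\xi)&=\frac1{|Z|}\sum_{x,\mathbf k}p_x^{\otimes2}(\mathbf k)\varphi(x\mid\mathbf k)\\&\le\frac1{|Z|}\Big(\sum_{x,\mathbf k}\frac{p_x^{\otimes2}(\mathbf k)^2}{\pi^{\otimes2}(\mathbf k)}\Big)^{1/2}\Big(\sum_{x,\mathbf k}\pi^{\otimes2}(\mathbf k)\varphi(x\mid\mathbf k)^2\Big)^{1/2}\le\frac B{\sqrt{|Z|}}\le\kappa.\end{aligned}$$
Moreover,
$$I(\xi;\mathbf k)\le\mathbb E\log\frac{p_\xi^{\otimes2}(\mathbf k)}{\pi^{\otimes2}(\mathbf k)}\le2\log B,$$
by nonnegativity of relative entropy and Jensen's inequality. Hence
$$H(\xi'\mid\xi)\ge H(\xi'\mid\mathbf k)=H(\xi\mid\mathbf k)\ge2\gamma\log|Z|.\tag{E.5}$$

**Step 2: The move from $\xi$ to $\xi'$ has little drift.** Let $\bar y=(y_{k_1}+y_{k_2})/2$ and $\hat\xi=\mathbb E[\xi\mid\mathbf k]$. The two draws are conditionally independent, so
$$\mathbb E\|\bar y-\xi\|^2\le\tfrac12(1+\kappa)+\tfrac12\kappa=\tfrac12+\kappa.$$
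Conditioning on $\mathbf k$ gives
$$\mathbb E\|\bar y-\xi\|^2=\mathbb E\|\bar y-\hat\xi\|^2+\tfrac12\mathbb E\|\xi-\xi'\|^2.$$
By separation and Step 1, $\mathbb E\|\xi-\xi'\|^2\ge(1-\kappa)^2\ge1-2\kappa$. It follows that
$$\mathbb E\|\bar y-\hat\xi\|^2\le2\kappa,\qquad\mathbb E\|\xi-\xi'\|^2\le2.$$
The drift is
$$D(\xi)=\mathbb E[\xi'\mid\xi]-\xi=\mathbb E[\hat\xi-\bar y\mid\xi]+\big(\mathbb E[\bar y\mid\xi]-\xi\big).$$
Its $L^2$ norm is at most $\sqrt{2\kappa}+\sqrt\kappa\le3\sqrt\kappa$.

**Step 3: The walk gains too much entropy.** Let $\xi_0,\xi_1,\dots$ be the stationary Markov chain with transition $\xi\to\xi'$. Fix $1\le t\le T$. The difference $\xi_{t+1}-\xi_1$ is the sum of $t$ martingale increments, each of second moment at most $2$, and of $\sum_{j=1}^tD(\xi_j)$. The latter has $L^2$ norm at most $3T\sqrt\kappa=\sqrt\gamma/4$. Therefore
$$\mathbb E\big\|\mathbb E[\xi_{t+1}\mid\xi_1]-\xi_1\big\|^2\le\gamma/16,\qquad\mathbb E\|\xi_{t+1}-\xi_1\|^2\le4t.$$

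Given $(\xi_0,\xi_1)$, take $Q=\lceil64t/\gamma\rceil$ independent copies of $\xi_{t+1}$, and call this collection $\mathbf V$. Their mean estimates $\xi_1$ with mean squared error at most $\gamma/16+4t/Q\le\gamma/8$. Rounding to the nearest point of $Z$ fails only if the squared error is at least $(1-\kappa)/4\ge1/8$. This has probability at most $\gamma$.

Fano's inequality, (E.5) and $|Z|^\gamma\ge4$ now give
$$I(\xi_1;\mathbf V\mid\xi_0)\ge2\gamma\log|Z|-(\log2+\gamma\log|Z|)\ge\tfrac\gamma2\log|Z|.$$
Put $h_t=H(\xi_t\mid\xi_0)$. Conditional independence of the copies, the Markov property and stationarity give
$$I(\xi_1;\mathbf V\mid\xi_0)\le Q\,I(\xi_1;\xi_{t+1}\mid\xi_0)=Q(h_{t+1}-h_t).$$
Since $Q\le65t/\gamma$, we obtain $h_{t+1}-h_t\ge\gamma^2\log|Z|/(130t)$. Summing over $t\le T$ yields $h_{T+1}>\log|Z|$, which is impossible. ∎

## S.5 Proof of Theorem 2

The argument is deterministic on $\mathcal E$. Fix $\gamma<\min(\varepsilon/4,1/2)$ and take $\kappa$ from Lemma 2. Below, $G_0$ is a sufficiently large constant depending on $\gamma$.

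**Step 1: Normalization.** Define
$$x_i=\frac{\theta_i}{\sqrt{2a}},\qquad z=\frac\zeta{2a},\qquad s_i=\frac{t_i+\zeta}{2a},\qquad R_i=|w_i|^2+\Big\|\sum_kw_{ik}x_k-x_i\Big\|^2+z.$$
By (1) and (2),
$$s_i-2z-\|x_i-x_k\|^2\le w_{ik}\le\big(s_i-\|x_i-x_k\|^2\big)_+.\tag{E.6}$$
In particular, $w_i$ is supported within distance $\sqrt{s_i}$ of $x_i$. Some weight is at least $1/n$, and $w_{ii}\ge s_i-z$. So
$$1/n\le s_i\le w_{ii}+z\le C.\tag{E.7}$$

Equation (1) gives $a|w_i|^2+\sum_kw_{ik}\hat\rho_{ik}=t_i-a|w_i|^2$, whence $\mathrm{Bd}_i^{\rm AW}\le4as_i$. Apply (2) and Jensen's inequality at the radius that attains $\mathrm{Bd}_i^{\rm UW}$. With Proposition 1, this gives
$$U_i\le\tfrac12\mathrm{Bd}_i^{\rm UW}+\zeta\le\tfrac23\mathrm{Bd}_i^{\rm AW}+2\zeta.$$
Applying (2) also to $w_i$, we conclude that
$$\max\{U_i,\mathrm{Bd}_i^{\rm AW}\}\le4a(s_i+z),\qquad R_i\le2(L_i+\zeta)/\sigma^2.\tag{E.8}$$
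It remains to compare $s_i$ with $R_i$.

**Step 2: Rows with a large gain are separated.** Let $G\ge G_0$. By (E.7), the rows with $R_i\le s_i/G$ split into at most $C\log n$ classes, on each of which
$$(1-\kappa/4)s\le s_i\le s$$
for some $s$. Fix a nonempty class $S$. Note that $z\le s/G\le\kappa s/8$.

If $i\in S$ and $\|x_i-x_k\|^2<(1-\kappa)s$, then (E.6) gives $w_{ik}\ge\kappa s/2$. Since $|w_i|^2\le s/G$, at most $4/(\kappa^2sG)$ rows $k$ are this close to row $i$. Row $i$ is one of them.

Let $Z$ be a maximal subset of $\{x_i:i\in S\}$ with pairwise squared distances at least $(1-\kappa)s$. Represent each point of $Z$ by one row of $S$. The preceding count gives
$$s\le C/G,\qquad|Z|\ge c\,sG|S|.\tag{E.9}$$

**Step 3: Proof of (a).** Apply Lemma 2 to $Z$ with $y_k=x_k$, $p_{x_i}=w_i$ and $\pi_k=1/n$. Its hypotheses hold with $B=ns/G$. Since $|Z|\le n$, we get $|Z|\le Cn^{2\gamma}(ns/G)^2$. By (E.9),
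$$|S|\le Cn^{2+2\gamma}s/G^3\le Cn^{2+2\gamma}/G^4.$$
Summing over the classes, for every $G\ge G_0$,
$$\#\{i:s_i\ge GR_i\}\le Cn^{2+2\gamma}G^{-4}\log n.\tag{E.10}$$

Statement (a) is trivial for $G\le n^{1/4}$. For larger $G$, (E.8) and $z\le R_i$ show that every row counted in (a) has $s_i\ge cGR_i/\log n$. Applying (E.10) with $cG/\log n$ proves (a).

For (b), put $\mathcal S=\sum_is_i$ and $\mathcal R=\sum_iR_i$. Note that $\mathcal R\ge1$, since $|w_i|^2\ge1/n$. We need to replace $B=ns/G$ by roughly $\mathcal R$. The next step allows us to merge rows with small neighborhoods.

**Step 4: A covering bound.** Let $J=\lceil1/\gamma\rceil$, and let $\tau>0$ satisfy $\tau^2\ge2z$. Call row $k$ *small* if $s_k\le\tau^2$. We claim that the small rows are covered by at most $n^\gamma\mathcal R$ balls of radius $2\cdot4^J\tau$.

First, any two rows satisfy
$$s_l\le\big(\sqrt{s_k}+\|x_k-x_l\|\big)^2+2z.\tag{E.11}$$
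Suppose not, and write $D=\|x_k-x_l\|$. For every $j$ in the support of $w_k$, (E.6) would give
$$w_{lj}>(\sqrt{s_k}+D)^2-(\|x_k-x_j\|+D)^2\ge s_k-\|x_k-x_j\|^2\ge w_{kj}.$$
This is impossible, because both weight vectors sum to one.

Now fix a small row $k$, and let $\mathcal A_j=\{l:\|x_l-x_k\|\le4^j\tau\}$. By (E.11), each $l\in\mathcal A_j$ has $\sqrt{s_l}\le(4^j+2)\tau$. So $w_l$ is supported in $\mathcal A_{j+1}$, and
$$\sum_{l\in\mathcal A_j}|w_l|^2\ge\frac{|\mathcal A_j|}{|\mathcal A_{j+1}|}.$$
The product of these ratios over $0\le j<J$ is at least $1/n$. One of them is therefore at least $n^{-\gamma}$, and so $\sum_{l\in\mathcal A_J}R_l\ge n^{-\gamma}$.

Take a maximal set of small rows at pairwise distances greater than $2\cdot4^J\tau$. Their sets $\mathcal A_J$ are disjoint, so there are at most $n^\gamma\mathcal R$ of them. Maximality proves the claim.

**Step 5: Proof of (b).** We first show that
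$$\mathcal S\le Cn^{2\gamma}\sqrt{\log n}\;\mathcal R^{3/2}.\tag{E.12}$$
Set $G=\mathcal S/(2\mathcal R)$. If $G<G_0$, then (E.12) follows from $\mathcal R\ge1$. Otherwise, the rows with $R_i>s_i/G$ contribute at most $\mathcal S/2$ to $\mathcal S$. Some class from Step 2 thus has $s|S|\ge c\mathcal S/\log n$. By (E.9), its separated set satisfies
$$|Z|\ge cG^2\mathcal R/\log n.\tag{E.13}$$

Define $\tau$ by $2\cdot4^J\tau=\kappa\sqrt s/3$. Then $s/\tau^2$ is a constant, and $\tau^2\ge2z$ when $G_0$ is large.

As reference points, take the centers of the balls in Step 4 and the points $x_k$ of all rows that are not small. There are at most $\mathcal S/\tau^2$ rows of the latter kind. Obtain $p_{x_i}$ from $w_i$ by moving the weight of each small row to the center of a ball that covers it.

No weight moves farther than $\kappa\sqrt s/3$. Hence $p_{x_i}$ is supported within squared distance $(1+\kappa/3)^2s\le(1+\kappa)s$ of $x_i$. Its squared bias is at most $(G^{-1/2}+\kappa/3)^2s\le\kappa s$.

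Give each center the mass $\pi=1/(2n^\gamma\mathcal R)$, and each row that is not small the mass $\pi=\tau^2/(2\mathcal S)$. The total mass is at most one, and
$$\sum_k\frac{p_{x_i}(k)^2}{\pi_k}\le2n^\gamma\mathcal R+\frac{2\mathcal S}{\tau^2}\cdot\frac sG\le Cn^\gamma\mathcal R.$$
Lemma 2 gives $|Z|\le Cn^{4\gamma}\mathcal R^2$. Comparing with (E.13) yields $G\le Cn^{2\gamma}\sqrt{\mathcal R\log n}$, which is (E.12).

Since $nz\le\mathcal R\le\mathcal R^{3/2}$, the bound (E.12) also holds for $\sum_i(s_i+z)$. Separately, (E.7) and $z\le\min(C,R_i)$ give $s_i+z\le C\sqrt{R_i}$, so
$$\sum_i(s_i+z)\le C\sqrt{n\mathcal R}.$$
Substituting both bounds into (E.8), and using $a\le C\log n$, proves the first inequality in (b). The second holds because the minimum of two positive numbers is at most their geometric mean. ∎

## S.6 Proof of Proposition 2

Use the matrix of Section S.3 with $m=n$, $\nu=1/2$ and $\mu=\varepsilon/4$, with two changes: give every hub $N$ copies, and set every $\beta_l=\beta$. The four hubs attached to a bridge now lie at squared distance $t_0$ from it, and their mean equals the bridge. The outsider bound in (E.3) is unchanged. We work on $\mathcal E$.

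For a bridge, the choice $\eta^2=t_0+\zeta$ selects exactly that row and its four hubs. For any other row, $\eta^2=\zeta$ selects exactly its identical copies. Both averages have zero bias and at least $N$ terms. By (2),
$$U_i\le\sigma^2/N+\zeta\le C\sqrt{\log n/n}\qquad\text{for all }i.$$

Now consider AWNN on a bridge $i$. Every other row has $\hat\rho_{ik}\ge t_0-\zeta\ge r^2$. If $t_i<r^2$, the weights in (1) would sum to less than $\omega/2<1$. Hence $t_i\ge r^2$ and $w_{ii}\ge\omega/2$. By (2),
$$L_i\ge\sigma^2\omega^2/4-\zeta\ge cn^{-\varepsilon/2}.$$
The bridges form a constant fraction of the rows, so $L\ge n^{-\varepsilon}$ for large $n$. ∎
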